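\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\disc}{\operatorname{disc}^*}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{On the Smallest Star Discrepancy of Subexponentially Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\disc(N,d)$, the smallest star discrepancy of $N$ points in the $d$-dimensional unit cube. We prove that if $d\to\infty$, $\log N=o(d)$ and $\log d\,\log\log d=o(\log N)$, then
$$\disc(N,d)=2^{-(\frac12+o(1))k}\sqrt{\frac dN},\qquad\text{where}\quad k=\frac{\log N}{\log(d/\log N)}.$$
This gives the exact rate at which optimal point sets gain on random points in that range. The upper bound replaces the partition in jittered sampling by a linear space of functions. The lower bound combines the Bohnenblust--Hille inequality with hypercontractivity. We also show that the Halton and Hammersley sets in the first prime bases need $d^{\Theta(\log(1/\varepsilon))}$ points to reach discrepancy $\varepsilon$, for small $\varepsilon\geq\exp(-d^{1/3})$.
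\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.}
The star discrepancy of a collection $\mathcal P=\{u_1,\dots,u_N\}$ of points in $[0,1)^d$, with repetitions allowed, is
$$D_N^*(\mathcal P)=\sup_{\bx\in[0,1]^d}\left|\frac{\#\{i:u_i\in[0,\bx)\}}{N}-|[0,\bx)|\right|.$$
We write $\disc(N,d)$ for its infimum over all $\mathcal P$. Heinrich, Novak, Wasilkowski \& Wo\'zniakowski \cite{hnww} used independent uniform points to prove
\begin{equation}\label{mc}
\disc(N,d)\lesssim\sqrt{d/N}.
\end{equation}
Classical constructions do far better when $d$ is fixed and $N\to\infty$. One would like to know how many points it takes to improve on \eqref{mc}, and how large the improvement can be.

Pausinger \& Steinerberger \cite{ps} proposed to approach this through jittered sampling, which puts one random point into each cell of a regular grid. Their heuristics placed the onset of an improvement near $N=d^d$, and Doerr \cite{doerr22} confirmed this for jittered sampling. We consider the same question for arbitrary point sets and for much smaller $N$.

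\subsection{Main result.}
Logarithms are natural, and for $\log N<d$ we put
$$k=k(N,d)=\frac{\log N}{\log(d/\log N)}.$$

\begin{thm}\label{main}
For every $\eta>0$ there are $c,C>0$ such that, whenever $d\ge2$ and $d^C\le N\le e^{cd}$,
$$\frac{2^{-(\frac12+\eta)k}}{(\log N)^{C}}\sqrt{\frac dN}\ \le\ \disc(N,d)\ \le\ C\sqrt{\log N}\;2^{-(\frac12-\eta)k}\sqrt{\frac dN}.$$
In particular, if $d\to\infty$, $\log N=o(d)$ and $\log d\,\log\log d=o(\log N)$, then
$$\disc(N,d)=2^{-(\frac12+o(1))k}\sqrt{\frac dN}.$$
\end{thm}

The second statement follows from the first because $k\ge\log N/\log d$, so that its hypotheses give $\log\log N=o(k)$. Roughly speaking, each time the number of points is multiplied by $d/\log N$, the best point set gains a further factor $\sqrt2$ over random points. The theorem also gives the second-order term in the inverse of the star discrepancy, and it locates the threshold for saving a small power of $N$.

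\begin{cor}\label{cor}
\emph{(1)} Let $n(\varepsilon,d)$ be the least $N$ with $\disc(N,d)\le\varepsilon$. If $d\to\infty$, $\log(1/\varepsilon)=o(d)$ and $\log d\,\log\log d=o(\log(1/\varepsilon))$, then
$$n(\varepsilon,d)=d\,\varepsilon^{-2+\theta}\qquad\text{with}\qquad\theta=\frac{\log4+o(1)}{\log(d/\log(1/\varepsilon))}.$$
\emph{(2)} Let $0<\eta<1$, let $\delta>0$ be small enough in terms of $\eta$, and let $N$ be large enough in terms of both. The largest $d$ for which $\disc(N,d)\le N^{-1/2-\delta}$ satisfies
$$2^{\frac{1-\eta}{2\delta}}\log N\le d\le2^{\frac{1+\eta}{2\delta}}\log N.$$
\end{cor}

\subsection{Relationship with prior results.}
The published improvements of \eqref{mc} for subexponential $N$ that we know of concern the constant; see Aistleitner \cite{ais} and Suzuki \cite{suz}. Independent uniform points cannot give a better order (Doerr \cite{doerr14}). The nets of Niederreiter \& Xing \cite{nx} save a power of $N$ once $\log N$ exceeds a sufficiently large multiple of $d$.

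In the other direction, Hinrichs \cite{hin} proved $\disc(N,d)\gtrsim d/N$ for $N\ge d$, and Steinerberger \cite{st} found an elementary proof. Dick \cite{dick} recently showed that any uniform estimate $n(\varepsilon,d)\lesssim d^q\varepsilon^{-p}$ must have $p\ge2$. Corollary \ref{cor} determines, in its range, how fast the true exponent approaches $2$.

Our construction draws a random sample and then corrects it with a few additional points. It can be viewed as an equal-weight form of the method of control variates. In fixed dimension, small corrections of random samples were studied by Dwivedi, Feldheim, Gurel-Gurevich \& Ramdas \cite{dfgr} and by Smirnov \& Vershynin \cite{sv}. Our lower bound starts, as Roth's \cite{roth} does, from orthogonal functions attached to boxes of volume below $1/N$. The way we combine the Bohnenblust--Hille inequality with hypercontractivity comes from Bayart, Pellegrino \& Seoane-Sep\'ulveda \cite{bps} and Defant, Masty{\l}o \& P\'erez \cite{dmp}.

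\subsection{The Halton and Hammersley sets.}
Pausinger \& Steinerberger \cite[Section 6.2]{ps} compared jittered sampling with the classical upper bound for Hammersley sets. That bound carries no information for subexponential $N$, so it is natural to ask how these sets really behave there.

Let $p_1<p_2<\dots$ be the primes. For $n=\sum n_ip^i$ written in base $p$, let $\phi_p(n)=\sum n_ip^{-i-1}$. The Halton set and the Hammersley set consist, respectively, of the points
$$(\phi_{p_1}(n),\dots,\phi_{p_d}(n))\qquad\text{and}\qquad(n/N,\phi_{p_1}(n),\dots,\phi_{p_{d-1}}(n)),\qquad0\le n<N.$$

\begin{thm}\label{halton}
There are absolute constants $c,C>0$ such that, for $d,N\ge2$ and either of these sets $\mathcal H$,
$$D_N^*(\mathcal H)\le C\,N^{-c/\log d}\quad\text{for all }N,\qquad\quad D_N^*(\mathcal H)\ge c\,N^{-C/\log d}\quad\text{for }N\le e^{\sqrt d}.$$
\end{thm}

Hence the number of such points needed for discrepancy $\varepsilon$ is $d^{\Theta(\log(1/\varepsilon))}$ when $\exp(-d^{1/3})\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ an absolute constant. These sets do not suffer from the curse of dimensionality, but no bound polynomial in both $d$ and $1/\varepsilon$ holds for them. The upper bound uses Brun's pure sieve, in the way bounded independence is used for rectangles in \cite{eglnv}. Quasi-polynomial dependence was recently established for Korobov's $p$-sets \cite{psets}.

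\subsection{Open questions.}
\textbf{The ends of the range.} Our argument loses powers of $\log N$, and these hide the factor $2^{-k/2}$ when $k$ is of order $\log\log d$ or smaller. At the other end, our bounds for $N=e^{cd}$ agree only as $c\to0$.
\begin{quote}
\textbf{Question.} For fixed $c>0$ and $N=\lceil e^{cd}\rceil$, does $\log\disc(N,d)/\log N$ converge, and to what?
\end{quote}

\textbf{Explicit sets.} In Section 6 we find that Faure nets overtake jittered sampling at $N=d^{(2+o(1))d}$. We have not been able to locate the corresponding point for Hammersley sets.
\begin{quote}
\textbf{Question.} Is there a constant $C$ such that the Hammersley set has discrepancy below $N^{-1/2}$ for all $N\ge C^d$?
\end{quote}

\subsection{Organization of the paper.}
Section 2 contains the computation behind the factor $2^{-k/2}$. Section 3 collects the tools. The two bounds of Theorem \ref{main} are proved in Sections 4 and 5. Section 6 derives Corollary \ref{cor} and discusses Faure nets, and Section 7 proves Theorem \ref{halton}.

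\section{The basic computation}

Let $f$ be the indicator function of a box $[0,\bx)$. Suppose one random point is drawn from each cell of a partition into $N$ sets $\Omega_i$ of equal measure. The variance of the number of points in the box is computed in \cite[Section 7]{ps}, and it can be written as
$$N|[0,\bx)|-N^2\sum_i|\Omega_i\cap[0,\bx)|^2=N\dist(f,V)^2.$$
Here $V$ is the space of functions that are constant on each cell, and the distance is taken in $L^2$. So jittered sampling profits from an $N$-dimensional space that approximates all boxes. We will use spaces that do not come from a partition.

Write $f=\prod_j(x_j+g_j)$ with $g_j(u)=1_{[0,x_j)}(u_j)-x_j$. Expanding the product gives orthogonal components $f_A=\prod_{j\in A}g_j\prod_{j\notin A}x_j$, and
$$\sum_{A}2^{|A|}\|f_A\|_2^2=\prod_{j=1}^d\left(x_j^2+2x_j(1-x_j)\right)=\prod_{j=1}^d\left(1-(1-x_j)^2\right)\le1.$$
The components involving at least $\ell$ coordinates therefore have total squared norm at most $2^{-\ell}$. The base $2$ is optimal. If $x_j=1-\ell/(2d)$ for all $j$ and $d\to\infty$, then $\sum_{|A|=\ell}\|f_A\|_2^2$ tends to
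\begin{equation}\label{stirling}
e^{-\ell}\,\frac{(\ell/2)^\ell}{\ell!}\ge\frac{2^{-\ell}}{e\ell}.
\end{equation}
There are $\binom d\ell$ sets of size $\ell$, and this number reaches $N$ when $\ell$ is about $k$. The proof will show that $N$ points can cancel the components below this level, and that no $N$ points can cancel those above it.

\section{Tools}

\subsection{From partitions to subspaces.}

\begin{lem}\label{sample}
Let $V$ be an $M$-dimensional subspace of $L^2([0,1]^d)$ containing the constants. Let $0<\sigma\le1$, and assume $\dist(1_{[0,\bx)},V)\le\sigma$ for every $\bx$. If $N\ge2$ and $N\ge60M\sigma^{-6}d\log N$, then
$$\disc(N,d)\lesssim\sigma\sqrt{\frac{d\log N}{N}}$$
with an absolute implied constant.
\end{lem}

\begin{proof}
We first replace the orthogonal projection $P$ onto $V$ by an operator with a bounded kernel. Let $\phi=(\phi_1,\dots,\phi_M)$ be an orthonormal basis of $V$ and let $Y=\{|\phi|^2\le M/\sigma^2\}$. The complement of $Y$ has measure at most $\sigma^2$. Define
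$$\psi=\phi1_Y-\int_Y\phi,\qquad\Gamma=\frac{2\sqrt M}{\sigma},\qquad Tf=\left\langle\int f\psi,\ \psi\right\rangle.$$
Then $\int\psi=0$, $|\psi|\le\Gamma$, and $\|\langle v,\psi\rangle\|_2\le|v|$ for all $v\in\mathbb R^M$.

Let $f$ be the indicator of a box and $f_0=f-\int f$. By duality $|\int f\psi|\le1$, so $|Tf|\le\Gamma$. The function $Tf$ is $1_YP(1_Yf_0)$ minus its mean. Hence
$$\|f_0-Tf\|_2\le\|f_0-1_YP(1_Yf_0)\|_2\le\|f_0-Pf_0\|_2+2\|1_{Y^c}f_0\|_2\le3\sigma.$$

Put $n_2=\lceil\sigma^2N\rceil$ and $n_1=N-n_2$. Draw independent uniform points $X_1,\dots,X_{n_1}$ and set
$$\xi(y)=\frac1{n_2}\sum_{i\le n_1}\langle\psi(X_i),\psi(y)\rangle,\qquad\mu=\int(\xi-1)_+,\qquad\varrho=\frac{(1-\xi)_+}{1+\mu}.$$
Since $\int\xi=0$, the function $\varrho$ is a probability density and $\|\varrho-(1-\xi)\|_1\le2\mu$. Given the first $n_1$ points, draw the other $n_2$ independently with density $\varrho$. We have $n_2\int f\xi=\sum_{i\le n_1}Tf(X_i)$, and therefore
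\begin{equation}\label{split}
\left|\sum_{i\le N}f_0(X_i)\right|\le\left|\sum_{i\le n_1}(f_0-Tf)(X_i)\right|+\left|\sum_{i>n_1}\left(f(X_i)-\int f\varrho\right)\right|+2n_2\mu.
\end{equation}

For fixed $y$, the summands of $n_2\xi(y)$ are centered, are bounded by $\Gamma^2$ and have variance at most $\Gamma^2$. Bernstein's inequality gives
$$\PP(\xi(y)>1)\le\exp\left(-\frac{n_2^2}{3N\Gamma^2}\right)\le\exp\left(-\frac{\sigma^6N}{12M}\right)\le N^{-5}.$$
As $n_2\xi\le N\Gamma^2\le N^2$, we get $\EE\,n_2\mu\le N^{-3}$. Thus $n_2\mu\le1$ with probability at least $7/8$.

Every box lies between two boxes with corners in $(dN)^{-1}\mathbb Z^d$ whose volumes differ by at most $1/N$. So it suffices to consider these, and there are at most $N^{3d}$ of them. Let $L=d\log N$. Apply Bernstein's inequality to the first sum on the right of \eqref{split}, apply Hoeffding's inequality conditionally to the second, and take a union bound. With probability at least $1/2$, the two sums are
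$$\lesssim\sigma\sqrt{NL}+\Gamma L+\sqrt{n_2L}$$
for all these boxes. The hypothesis on $N$ gives $\Gamma^2L\le\sigma^2N$ and $n_2\le2\sigma^2N$, so this is $\lesssim\sigma\sqrt{NL}$.
\end{proof}

\subsection{A small space close to every box.}
The components $f_A$ of Section 2 span a space of infinite dimension. We discretize them on grids that become finer near $1$, which preserves the base $2$ up to an arbitrarily small loss.

\begin{lem}\label{space}
Let $b\ge8$ and $1\le\ell\le d/2$ be integers. There is a space $V$ containing the constants such that, for every $\bx$,
$$\dist(1_{[0,\bx)},V)^2\le\left(\frac{e^{4/b}}{2-4/b}\right)^{\ell}\qquad\text{and}\qquad\dim V\le\left(2eb\,\frac d\ell\,\log\left(1+\frac d\ell\right)\right)^{\ell}.$$
\end{lem}

\begin{proof}
Put $\tau=\ell/d$ and $\Lambda=\log(1+1/\tau)>1$. For $m\ge1$, divide $[0,1]$ into the intervals on which
$$t\mapsto\left\lfloor b^m\log\left(1+\frac{1-t}\tau\right)\right\rfloor$$
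is constant. Let $W_m\subset L^2([0,1])$ be the corresponding space of step functions, and let $W_0$ consist of the constants. These spaces are nested. Put $U_0=W_0$ and $U_m=W_m\ominus W_{m-1}$. Then $\dim U_m\le\Lambda b^m$ for $m\ge1$. We take
$$V=\bigoplus_{m_1+\dots+m_d\le\ell}U_{m_1}\otimes\dots\otimes U_{m_d}.$$
With $\theta=\tau/(2b\Lambda)$, the dimension bound follows from
$$\dim V\le\theta^{-\ell}\Big(1+\Lambda\sum_{m\ge1}(b\theta)^m\Big)^d\le\theta^{-\ell}(1+\tau)^d\le(e/\theta)^\ell.$$

Let $x=1-a$, and let $e_m(x)$ be the squared norm of the projection of $1_{[0,x)}$ onto $U_m$. Then $e_0=(1-a)^2$ and $e_1\le a(1-a)$. For $m\ge1$, the interval of level $m$ containing $x$ has length at most $2b^{-m}(a+\tau)$. The squared distance from $1_{[0,x)}$ to $W_m$ is at most a quarter of that length, so $e_{m+1}\le b^{-m}(a+\tau)/2$. For $\beta=2-4/b$ this gives
$$\sum_{m\ge0}\beta^me_m(x)\le(1-a)\big(1+(\beta-1)a\big)+(a+\tau)\sum_{m\ge1}\left(\frac2b\right)^m\le1-\frac{4a}b+\frac{4(a+\tau)}b=1+\frac{4\tau}b.$$
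Consequently
$$\dist(1_{[0,\bx)},V)^2=\sum_{m_1+\dots+m_d>\ell}\ \prod_{j=1}^de_{m_j}(x_j)\le\beta^{-\ell}\left(1+\frac{4\tau}b\right)^d\le\beta^{-\ell}e^{4\ell/b}.\qedhere$$
\end{proof}

\subsection{Derivatives of bounded polynomials.}
The Bohnenblust--Hille inequality \cite{bh} states that, for $q=2r/(r+1)$, every $r$-linear form $B$ on $\mathbb R^d$ satisfies
$$\Big(\sum_{j_1,\dots,j_r}|B(e_{j_1},\dots,e_{j_r})|^q\Big)^{1/q}\le C_r\sup_{v_1,\dots,v_r\in[-1,1]^d}|B(v_1,\dots,v_r)|.$$
Here and below $C_r$ denotes a constant depending only on $r$. For $A\subset\{1,\dots,d\}$ we write $\partial_A=\prod_{j\in A}\partial_j$.

\begin{lem}\label{markov}
Let $Q$ be a real polynomial of degree at most $L$ with $|Q|\le1$ on $[0,1]^d$, and let $q=2r/(r+1)$. For every $z\in[0,1]^d$,
$$\Big(\sum_{|A|=r}|\partial_AQ(z)|^q\Big)^{1/q}\le C_rL^{2r}.$$
\end{lem}

\begin{proof}
For $w\in[0,1]^d$, Markov's polynomial inequality on the segment from $z$ to $w$ gives $|\nabla Q(z)\cdot(w-z)|\le2L^2$. Every $v\in[-1,1]^d$ is a difference of two such points $w$, so $|\partial_vQ|\le4L^2$ on the cube. By iteration, $|\partial_{v_1}\cdots\partial_{v_r}Q(z)|\le(4L^2)^r$. Now apply the Bohnenblust--Hille inequality to this $r$-linear form.
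\end{proof}

\subsection{Hypercontractivity.}
Let $z_1,\dots,z_d\in\{0,1\}$ be independent with $\PP(z_j=0)=p\le1/2$, and let $\bar z=(1-p,\dots,1-p)$. The products over $j\in B$ of $(z_j-1+p)/\sqrt{p(1-p)}$ form an orthonormal basis. A multilinear polynomial $H$ has coefficients $(p(1-p))^{|B|/2}\partial_BH(\bar z)$ in this basis.

We use the General Hypercontractivity Theorem \cite[Chapter 10]{od} in the following form. For $r\ge2$ and $q=2r/(r+1)$,
\begin{equation}\label{hyper}
\sum_B\big(\rho^2p(1-p)\big)^{|B|}\big(\partial_BH(\bar z)\big)^2\le\big(\EE|H(z)|^q\big)^{2/q},\qquad\text{where}\quad\rho=\sqrt{\frac{r-1}{r+1}}\;p^{\frac1{2r}}.
\end{equation}
What matters for us is that $\rho\to1$ as $r\to\infty$ with $p$ fixed.

\section{Proof of Theorem \ref{main}: upper bound}

In this section and the next, $0<\eta\le1/4$ and $R=d/\log N$. Thus
$$N=R^k\qquad\text{and}\qquad d/k=R\log R.$$
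The hypothesis $d^C\le N\le e^{cd}$ gives $R\ge1/c$ and $k\ge\log N/\log d\ge C$. By choosing $c$ and $C$, we may therefore assume that $R$, $k$, $d$ and $\log N/\log d$ exceed any given constant depending on $\eta$.

\begin{proof}
Choose $b\ge8$ with $e^{4/b}/(2-4/b)\le2^{-(1-\eta)}$, and let $\ell=\lfloor(1-\eta)k\rfloor$. Lemma \ref{space} gives a space of some dimension $M$ that is within distance
$$\sigma=2^{-(1-\eta)\ell/2}\le2\cdot2^{-(\frac12-\eta)k}$$
of every box. Since $d/\ell\le2R\log R$ and $R$ is large,
$$M\sigma^{-6}\le\big(32eb\,R\log R\,\log(1+2R\log R)\big)^\ell\le R^{(1+\eta)\ell}\le N^{1-\eta^2}.$$
Moreover $60d\log N\le60d^2\le N^{\eta^2}$. Lemma \ref{sample} now gives the upper bound.
\end{proof}

\section{Proof of Theorem \ref{main}: lower bound}

We record only which coordinates of each point are close to $1$. This turns the discrepancy function into a bounded polynomial. Its derivatives of order about $k$ count points in boxes of volume much less than $1/N$, so they cannot be small when such a box is occupied. This produces the quantity in \eqref{stirling}. Lemma \ref{markov} and \eqref{hyper} then supply the factor $\sqrt d$.

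\begin{proof}
Choose first $0<p\le1/10$ and then $r\ge2$, depending only on $\eta$, such that
\begin{equation}\label{choice}
\rho\,e^{-6p}\ge2^{-\eta}.
\end{equation}
Put
$$q=\frac{2r}{r+1},\qquad\ell=\lceil k\rceil,\qquad K=\frac\ell{2p},\qquad\tau=\frac Kd.$$
Then $1/d\le\tau\le1/(pR\log R)$. Since $R$ is large,
\begin{equation}\label{small}
N\tau^\ell\le(p\log R)^{-\ell}\le e^{-2\ell}.
\end{equation}

Let $u_1,\dots,u_N$ be any points and let $D$ be their star discrepancy. Always $D\ge1/(2N)$. We may assume $D\le\sqrt{d/N}$, since otherwise we are done. As $\log N/\log d$ is large, it follows that $D\le d^{-r-3}$.

Let $T_i=\{j:u_{ij}\ge1-\tau\}$ and define
$$F(z)=\frac1N\sum_{i=1}^N\prod_{j\in T_i}z_j-\prod_{j=1}^d(1-\tau+\tau z_j).$$
At $z\in\{0,1\}^d$ this is the signed discrepancy of the box with sides $x_j=1-\tau+\tau z_j$. Since $F$ is multilinear, $|F|\le D$ on $[0,1]^d$. We will work with
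$$G(z)=F(\gamma z),\qquad\gamma=1-p^2.$$

\subsection{Bounding the derivatives from above.}
The coefficients of $F$ have total modulus at most $2$. Let $L=\lceil3p^{-2}\log N\rceil$ and write $G=G_1+G_2$, where $G_1$ collects the terms of degree at most $L$. The coefficients of $G_2$ have total modulus at most $2\gamma^L\le2N^{-3}$. On the cube we therefore have $|G_1|\le2D$ and $\sum_{|A|=r}|\partial_AG_2|\le2d^rN^{-3}\le D$. Lemma \ref{markov} gives
\begin{equation}\label{above}
\Big(\sum_{|A|=r}|\partial_AG(z)|^q\Big)^{1/q}\le C_rL^{2r}D\qquad\text{for all }z\in[0,1]^d.
\end{equation}

\subsection{Typical points.}
Fix $A$ with $|A|=r$. Call an index $i$ \emph{typical} if
$$A\subset T_i\qquad\text{and}\qquad(1-p)K\le|T_i\setminus A|\le(1+p)K.$$
We claim that there are at least $N\tau^r/2$ typical indices.

By inclusion--exclusion, for any set $E$ the proportion of indices with $E\subset T_i$ differs from $\tau^{|E|}$ by at most $2^{|E|}D$. Since $d$ is large, $2^{r+4}d^2D\le\tau^r/4$. In particular at least $3N\tau^r/4$ indices satisfy $A\subset T_i$.

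Now consider the following function of a set $T$:
$$1_{A\subset T}\,\big(|T\setminus A|-(d-r)\tau\big)^2.$$
It is a linear combination of the functions $1_{E\subset T}$ with $|E|\le r+2$, and the coefficients have total modulus at most $4d^2$. If $T$ contains each $j$ independently with probability $\tau$, its mean is at most $K\tau^r$. Its average over $T_1,\dots,T_N$ is therefore at most $K\tau^r+2^{r+4}d^2D\le2K\tau^r$.

At an index with $A\subset T_i$ that is not typical, the function is at least $(pK-r)^2\ge p^2K^2/4$. Since $K$ is large, there are at most $8N\tau^r/(p^2K)\le N\tau^r/4$ such indices. This proves the claim.

\subsection{Bounding the derivatives from below.}
Keep $A$ fixed, and let $B$ range over the sets of size $\ell-r$ that are disjoint from $A$. With $\bar z$ as in \eqref{hyper} and $s=\gamma(1-p)$,
$$\partial_B\partial_AG(\bar z)=\gamma^\ell\Big(\frac1N\sum_{i:\,A\cup B\subset T_i}s^{|T_i|-\ell}-\tau^\ell(1-\tau+\tau s)^{d-\ell}\Big).$$
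All terms of the sum are positive. Since $-\log s\le p+3p^2$, a typical index contributes at least
$$s^{(1+p)K}\ge w:=e^{-(1+5p)\ell/2}.$$
By \eqref{small}, the subtracted term is at most $w/(2N)$.

Let $n_B$ be the number of typical indices with $B\subset T_i$. If $n_B\ge1$, the derivative is at least $\gamma^\ell n_Bw/(2N)$. Since $n_B$ is an integer, in every case
$$\big(\partial_B\partial_AG(\bar z)\big)^2\ge\frac{\gamma^{2\ell}w^2}{4N^2}\,n_B.$$
We have $(1-p)K-\ell=(1-3p)K$. Each typical index is therefore counted for at least $((1-3p)K)^{\ell-r}/\ell!$ sets $B$, and
$$W_A:=\big(p(1-p)\big)^{\ell-r}\sum_B\big(\partial_B\partial_AG(\bar z)\big)^2\ge\frac{\tau^r\gamma^{2\ell}w^2}{8N}\cdot\frac{\big((1-p)(1-3p)pK\big)^{\ell-r}}{\ell!}.$$
Now use $pK=\ell/2$, $\tau\ge\ell/(2d)$ and $(1-p)(1-3p)\gamma^2e^{-5p}\ge e^{-12p}$. Together with \eqref{stirling}, these give
\begin{equation}\label{below}
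W_A\ge\frac{e^{-12p\ell}}{8Nd^r}\cdot e^{-\ell}\frac{(\ell/2)^\ell}{\ell!}\ge\frac{e^{-12p\ell}\,2^{-\ell}}{22\,\ell Nd^r}.
\end{equation}

\subsection{Conclusion.}
Applying \eqref{hyper} to $H=\partial_AG$ gives $(\EE|\partial_AG(z)|^q)^{1/q}\ge\rho^\ell\sqrt{W_A}$. Take the expectation of the $q$-th power of \eqref{above} and insert \eqref{below}. Since $\binom dr^{1/q}\ge(d/r)^{(r+1)/2}$, we obtain
$$C_rL^{2r}D\ge\left(\frac dr\right)^{\frac{r+1}2}\frac{(\rho\,e^{-6p})^\ell\,2^{-\ell/2}}{\sqrt{22\,\ell Nd^r}}\ge\frac{r^{-(r+1)/2}}{\sqrt{22\,\ell}}\;2^{-(\frac12+\eta)\ell}\sqrt{\frac dN},$$
where the last step is \eqref{choice}. Finally, $\ell\le k+1$, both $\ell$ and $L$ are $O_\eta(\log N)$, and $r$ depends only on $\eta$. The lower bound follows.
\end{proof}

\section{Remarks and Comments}

\subsection{The inverse of the star discrepancy.}
We prove part (1) of Corollary \ref{cor}. Put $\kappa=2\log(1/\varepsilon)/\log(d/\log(1/\varepsilon))$, fix $t>0$, and let $N_t=d\varepsilon^{-2}2^{-t\kappa}$. For $N_t\le N\le2N_t$ we have $\log N\sim2\log(1/\varepsilon)$ and $k\sim\kappa$. Theorem \ref{main} then gives
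$$\disc(N,d)=\varepsilon\,2^{(t-1+o(1))\kappa/2}.$$
For $t<1$ this shows $n(\varepsilon,d)\le2N_t$. For $t>1$ it shows $n(\varepsilon,d)\ge N_t$, because a smaller set could be repeated until its size lay in $[N_t,2N_t]$ without changing its discrepancy. Letting $t\to1$ proves the claim.

\subsection{Saving a power of $N$.}
For part (2), apply Theorem \ref{main} with $\eta/4$ in place of $\eta$. Take $d=\lceil R\log N\rceil$, where $R$ is large and fixed, and let $N\to\infty$. Writing $\disc(N,d)=N^{-1/2-\delta'}$, we find
$$\left(1-\frac\eta2\right)\frac{\log2}{2\log R}-o(1)\le\delta'\le\left(1+\frac\eta2\right)\frac{\log2}{2\log R}+o(1).$$
For large $N$, the choice $R=2^{(1-\eta)/(2\delta)}$ gives $\delta'>\delta$, and $R=2^{(1+\eta)/(2\delta)}$ gives $\delta'<\delta$. The claim follows because $\disc(N,d)$ is nondecreasing in $d$.

\subsection{Faure nets and jittered sampling.}
The comparison in \cite[Section 6.2]{ps} was made at $N=(2d)^{2d}$ and concerned upper bounds only. For Faure nets \cite{faure}, this is the actual scale of the crossover.

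We need one observation, which is used again in Section 7. On $[0,1)$, the function
$$\chi_b(x)=\exp(2\pi i\lfloor bx\rfloor/b),\qquad b\ge2,$$
has mean zero. It is a linear combination of indicators $1_{[0,t)}$ whose coefficients have total modulus at most $1+2\pi<8$. Let $h$ be a product of $m\ge1$ such functions or their conjugates in distinct coordinates, possibly multiplied by an indicator $1_{[0,t)}$ in one further coordinate. Expanding the product gives
\begin{equation}\label{test}
\Big|\frac1N\sum_{u\in\mathcal P}h(u)\Big|\le8^mD_N^*(\mathcal P).
\end{equation}

Let $b\ge3$ be prime, $d=b+1$ and $N=b^m$. To $n=\sum n_ib^i<N$ attach the polynomial $f_n(t)=\sum n_it^i$ over $\mathbb F_b$. The $n$-th point of the Faure net $\mathcal F$ has the coordinate $n/N$ and one further coordinate for each $a\in\mathbb F_b$. The base-$b$ digits of the latter are the Taylor coefficients of $f_n$ at $a$.

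\begin{prop}
We have $8^{-b}\min\{1,b^{b-1}/N\}\le D_N^*(\mathcal F)\le2^mb^b/N$.
\end{prop}

\begin{proof}
The set is a $(0,m,b+1)$-net in base $b$, so \cite[Theorem 4.5]{nied} gives
$$ND_N^*(\mathcal F)\le\sum_{i=0}^b\binom bi\binom mi\left\lfloor\frac b2\right\rfloor^i\le2^mb^b.$$
If $n<b^{b-1}$, then $\deg f_n\le b-2$ and hence $\sum_af_n(a)=0$ in $\mathbb F_b$. The lower bound follows from \eqref{test}, applied to the product of $\chi_b$ in the last $b$ coordinates and the indicator of $[0,\min\{1,b^{b-1}/N\})$ in the first.
\end{proof}

Fix $\alpha>1$ and let $d\to\infty$ with $N=d^{(\alpha+o(1))d}$. Jittered sampling then has expected discrepancy $N^{-1/2+o(1)}$ by \cite{doerr22}, while the Faure net has discrepancy $N^{-1+1/\alpha+o(1)}$. Jittered sampling is better for $\alpha<2$, and the net is better for $\alpha>2$.

\section{Proof of Theorem \ref{halton}}

\subsection{Upper bound.}
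\begin{proof}
For a box $Q$ and an integer $0\le M\le N$, let $\Delta_M(Q)$ be the number of the first $M$ Halton points in $Q$, minus $M|Q|$. It suffices to show $|\Delta_M([0,\bx))|\le CN^{1-c/\log d}$ for all $M$ and $\bx$. This covers the Hammersley set too, since its first coordinate only selects $M$, with a rounding error of at most one.

Fix $\bx$ and a set $A$ of coordinates. Consider the $2^{|A|}$ boxes $Q$ whose $j$-th side is $[0,x_j)$ or $[x_j,1)$ for $j\in A$, and which are unrestricted otherwise. Each of these sides contains a disjoint family of $p_j$-adic intervals of the same total length, with at most $p_j-1$ intervals of length $p_j^{-m}$ for each $m\ge1$.

By the Chinese remainder theorem, a product of such intervals corresponds to one residue class of $n$ modulo $\nu=\prod_{j\in A}p_j^{m_j}$. That class contains at least $\lfloor M/\nu\rfloor\ge M/\nu-\sqrt{N/\nu}$ integers $0\le n<M$. Summing, and using $p_j\le d^2$, we get
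$$\Delta_M(Q)\ge-\sqrt N\prod_{j\in A}\frac{p_j-1}{\sqrt{p_j}-1}\ge-\sqrt N\,(2d)^{|A|}.$$
These $2^{|A|}$ numbers add up to zero, so $|\Delta_M(Q)|\le\sqrt N(4d)^{|A|}$ for each of them.

Let $\ell=\lfloor\log N/(4\log(4d^2))\rfloor$. If $\ell=0$, the asserted bound is trivial for suitable constants, so assume $\ell\ge1$. Put $s=\sum_j(1-x_j)$. Apply the Bonferroni inequalities of orders $\ell-1$ and $\ell$ to the events $u_j\ge x_j$, both for the points and for Lebesgue measure. This yields
$$|\Delta_M([0,\bx))|\le N\frac{s^\ell}{\ell!}+\sqrt N\sum_{i=1}^\ell(4d^2)^i\le N\left(\frac{es}\ell\right)^\ell+2N^{3/4}.$$
For $s\le\ell/6$ this is at most $N2^{-\ell}+2N^{3/4}$. A box with $s>\ell/6$ is contained in a box with $s=\ell/6$, whose volume is at most $e^{-\ell/6}$. Hence, in all cases,
$$|\Delta_M([0,\bx))|\le N\left(e^{-\ell/6}+2^{-\ell}+2N^{-1/4}\right)\le CN^{1-c/\log d}.\qedhere$$
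\end{proof}

\subsection{Lower bound.}
\begin{proof}
If $d$ is bounded, then so is $N\le e^{\sqrt d}$, and $D_N^*\ge1/(2N)$ suffices. For large $d$ let $\ell=\lceil3\log(5N)/\log d\rceil$. Then $\ell\le\sqrt d$ and
$$\binom{d-1}\ell\ge d^{\ell/3}\ge5N.$$
By the pigeonhole principle, there are distinct sets $A,B\subset\{1,\dots,d-1\}$ of size $\ell$ for which
$$\theta=\sum_{j\in A}\frac1{p_j}-\sum_{j\in B}\frac1{p_j}$$
lies within $1/(4N)$ of an integer.

Let $h$ be the product of $\chi_{p_j}$ for $j\in A\setminus B$ and of $\overline{\chi_{p_j}}$ for $j\in B\setminus A$, each taken in the coordinate with base $p_j$. Its value at the $n$-th point of $\mathcal H$ is $e^{2\pi in\theta}$. For $0\le n<N$ these values lie on a quarter circle, so their average has modulus at least $1/2$. By \eqref{test},
$$D_N^*(\mathcal H)\ge\tfrac12\,8^{-2\ell}\ge c\,N^{-C/\log d}.\qedhere$$
\end{proof}

\end{document}
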